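# Error Bounds for Reinforcement Learning in the Continuous Case, With or Without Transversality at the Boundary

Claude

*Autonomous unpublished manuscript*

**Abstract.** Munos (2000) proved that *Reinforcement Learning* (RL) algorithms for deterministic exit-time problems converge when their updates satisfy a "weak" contraction property with respect to a convergent scheme. That theorem gives no rate and keeps the mesh fixed during learning. Its schemes are proved convergent only under a transversality hypothesis at the boundary.

We replace weak contraction by *weak consistency*, a condition on the average data of an update, with an accuracy $\varepsilon$. It covers model-based algorithms, Q-learning with a constant step size, and meshes that change during learning. We prove a finite-time error bound of order $\varepsilon^\beta$, with $\beta>0$. Under transversality it holds uniformly on compact sets. Without transversality, the value function may be discontinuous and convergence can fail even at points of continuity. The bound then holds at every state, on average over an arbitrarily small finite-dimensional perturbation of the boundary. For problems that end in success or failure we obtain $\beta=\lambda/(\lambda+L)$, where $\lambda$ is the discount rate and $L$ the Lipschitz constant of the dynamics, and we prove that this exponent is optimal. A cautious variant of the algorithms yields a control that is near-optimal at the same rate.

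**Keywords:** reinforcement learning, dynamic programming, exit-time problems, discontinuous value functions, rates of convergence, variable resolution

## 1. Introduction

We consider RL for a deterministic system, in continuous time and space, that collects discounted reinforcement until it leaves a bounded state-space. The main theorem of Munos (2000, Theorem 6) starts from a scheme of mesh $\delta$ whose solution $V^\delta$ converges to the value function $V$. It assumes that boundary values are learned within $k_R\delta$ and that the other updates satisfy the weak contraction property

$$|V^\delta_{n+1}(\xi)-V^\delta(\xi)|\le(1-k\delta)\,\|V^\delta_n-V^\delta\|_\infty+e(\delta)\,\delta,\qquad e(\delta)\to0. \tag{1}$$

It concludes that $V_n^\delta\to V$ on compact sets when first $n\to\infty$ and then $\delta\to0$. Three difficulties remain.

The first is the **boundary**. The finite difference (FD) and finite element (FE) schemes of that paper are proved convergent, by the method of Barles and Souganidis (1991), under its transversality hypothesis (9). This hypothesis fails for the paper's own example, the "Car on the Hill".

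The second is the **size of the errors**. Property (1) allows an error $o(\delta)$ in each update. An error in the transition probabilities is multiplied by the oscillation of the values over a cell, so (1) is hard to verify when $V$ has jumps or when transitions are sampled.

The third is the **order of the limits**. There is no bound for finite $n$ and $\delta$, and the mesh cannot be refined during learning. Munos lists rates, variable resolution and more general boundary conditions as future work.

Other work treats parts of these questions. Rates for schemes with exact data are classical when the value function is continuous (see Capuzzo Dolcetta & Ishii, 1984; Dupuis & James, 1998). In the presence of a boundary, known rates use controllability (Akian & Liu, 2024), a barrier function (Picarelli, Reisinger, & Rotaetxe Arto, 2017) or an inward feedback (Kim, Jang, & Kim, 2026). For discontinuous value functions, Bardi, Bottacin, and Falcone (1995) obtain convergence without a rate by enlarging the target. There are $L^1$ estimates in dimension one (Bokanowski, Forcadel, & Zidani, 2010) and for an eikonal equation (Festa & Falcone, 2013). The RL error bounds of Bayraktar and Kara (2023), Bayraktar, Kara, Pradhan, and Yüksel (2026) and Mou (2026) assume non-degenerate noise, which excludes our problem. We know of no earlier rate, even with exact data, for general Lipschitz exit-time problems with no condition on the dynamics at the boundary.

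Our approach does not compare the iterates with $V^\delta$. We read the history of the algorithm backwards as a controlled Markov chain, which is the action-replay process of Watkins and Dayan (1992). We require this chain to be locally consistent in the sense of Kushner and Dupuis (1992). We couple it to the true system by the extremal shift rule of Krasovskii and Subbotin (1988), used for Markov chains by Averboukh (2016). This places the learned values between two functions modelled on the extremal solutions of Barles and Perthame (1988). The main new step is a quantitative bound on the gap between these functions. Averaging over a small perturbation of the problem is in the spirit of smoothed analysis (Spielman & Teng, 2004).

Section 2 sets up the control problem. Section 3 gives a counter-example and states the gap estimate (proved in Appendix A). Section 4 states the error bounds and their optimality (Appendices B, C and D). Section 5 applies them to several algorithms.

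## 2. A formalism for exit-time problems

### 2.1. The control problem

Let $U$ be a compact metric space. The *state dynamics* $f(x,u)$, the *current reinforcement* $r(x,u)$ and the *boundary reinforcement* $R(x)$ are defined for $x\in\mathbb R^d$. They are continuous, bounded by $M$, and Lipschitz in $x$ uniformly in $u$. Let $L>0$ be a Lipschitz constant of $f$ for the Euclidean norm, and let $\gamma=e^{-\lambda}\in(0,1)$ be the discount factor.

A state $x$ and a measurable control $u(\cdot)$ define the trajectory $\dot x_t=f(x_t,u(t))$, $x_0=x$. The payoff for stopping it at time $t$ is

$$P(t)=\int_0^t\gamma^s r(x_s,u(s))\,ds+\gamma^tR(x_t).$$

It is bounded and satisfies

$$|P(t)-P(s)|\le C\gamma^s\min(1,t-s)\qquad(s\le t\le\infty). \tag{2}$$

For a bounded open set $O$, let $t^*$ be the exit time from $\bar O$. The **reinforcement functional** is $J(x;u)=P(t^*)$ and the **value function** is $V(x)=\sup_uJ(x;u)$.

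### 2.2. Three classes of problems

Write $O=\{g<0\}$, where $g$ is Lipschitz and $g\ge c_0>0$ outside a closed ball $B$. Every bounded open set has this form, with $g$ the signed distance. We consider families $O_a=\{g_a<0\}$, $a\in A$, with $g_0=g$. We write $J_a$ and $V_a$ for the corresponding functions, and $\nu$ for the uniform probability on $A$.

**Case I (transversality).** The boundary is $C^2$, $g$ is the signed distance, and neither

$$m_-(z)=\min_u\nabla g(z)\cdot f(z,u)\quad\text{nor}\quad m_+(z)=\max_u\nabla g(z)\cdot f(z,u)$$

vanishes anywhere on $\partial O$. This is exactly hypothesis (9) of Munos (2000). There is no perturbation: $A=\{0\}$.

**Case II (success or failure).** There are constants $R_-<R_+$ with $R_-\le R\le R_+$ and $\lambda R_-\le r\le\lambda R_+$, and $R$ takes no value other than $R_\pm$ on $\{|g|\le c_0\}$. We set

$$g_a=g+a\psi,\qquad \psi=\frac{2R-R_+-R_-}{R_+-R_-},\qquad A=[-a_0,a_0],\quad 0<a_0\le c_0/2.$$

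Increasing $a$ enlarges the targets and shrinks the obstacles. This case includes minimum-time problems, viability problems, and reaching a target while avoiding obstacles separated from it. Nothing further is assumed on $f$ or $\partial O$.

**Case III (general).** Nothing further is assumed on $f$, $r$, $R$ or $\partial O$. With $\pi$ the projection onto $B$, we set

$$g_a=g+a\cdot\Phi,\qquad\Phi(z)=(1,\pi z,|\pi z|^2).$$

Here $A$ is any ball of $\mathbb R^{d+2}$ centred at $0$ on which $|a\cdot\Phi|\le c_0/2$. For example, if $O$ is the unit ball and $g(z)=|z|^2-1$ on $B$, the $O_a$ are the balls close to $O$.

Each case has a constant $K$ and an exponent $\beta=\lambda/(\lambda+L+K)$:

| Case | $K$ | $\beta$ |
|---|---|---|
| I | a constant depending on $f$ and $O$ (Section A.3) | $\lambda/(\lambda+L+K)$ |
| II | $0$ | $\lambda/(\lambda+L)$ |
| III | $(d+2)(2\lambda+L)$ | $\lambda/\big((2d+5)\lambda+(d+3)L\big)$ |

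In Case I, $\Omega$ is any compact subset of $O$. In Cases II and III, $\Omega=\mathbb R^d$. The positive constants $C$ and $c$ depend only on the data, $A$ and $\Omega$, and may change from line to line. We let $L_g$ be a common Lipschitz constant of the $g_a$, $a\in A$.

## 3. The problem at the boundary

### 3.1. A simple counter-example

A remark in Section 4.5 of Munos (2000) asserts that, without transversality, the schemes still converge on compact sets where $V$ is continuous. This is not true in general.

Let the state be $(y,z)$, with $U=\{-1,0,1\}$, $r=0$ and $f=(1,u\,b(y))$. Here $b$ is smooth, equal to $1$ for $y\le-1$ and to $0$ for $y\ge0$. Let $O$ be a smooth bounded domain that coincides with $\{-1<z<h(y)\}$ in the strip $-4\le y\le3$. The function $h\ge0$ is smooth, equals $1$ for $y\le0$, and vanishes exactly at $\sqrt2$ and $2$. Let $R\ge0$ be smooth, supported within distance $1/4$ of $(2,0)$, with $R(2,0)=1$.

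After crossing $y=0$, a trajectory is horizontal. If its height is positive, it exits before $y=\sqrt2$. Otherwise it stays in $\bar O$ at least until $y=3$. Hence $V=0$ on $\{y<0\}$.

Now take the FD scheme with $\delta=1/n$, and start its chain within $1/4$ of $(-3,0)$ with the control $u=-\operatorname{sign}z$. While $z\ne0$ and $y\le-1$, each step is horizontal or vertical with probability $1/2$. By Markov's inequality, with probability at least $3/4$ the chain reaches $z=0$ having moved at most $1$ to the right. It then follows this line. Since $\sqrt2$ is not a grid abscissa, it stops at $(2,0)$, before time $6$. Thus $V^\delta\ge\frac34\gamma^6$ on a neighbourhood where $V=0$.

Some domains must therefore be excluded in Case III.

### 3.2. Upper and lower values

**Definition 1.** For a tolerance $\eta>0$ and a horizon $T>0$, the set $S_a(x,u)$ of **possible exit times** consists of the $t\in[0,T]$ such that

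- $g_a(x_s)\le\eta$ for all $0\le s<t$, and
- $g_a(x_t)\ge-\eta$ or $t=T$.

The **upper value**, the **lower value** and the **gap** are

$$\overline V_a(x)=\sup_u\max_{t\in S_a(x,u)}P(t),\qquad \underline V_a(x)=\sup_u\min_{t\in S_a(x,u)}P(t),\qquad \Gamma_a(x;\eta,T)=\overline V_a(x)-\underline V_a(x).$$

These definitions also make sense for $a\notin A$. The set $S_a$ is non-empty and compact. It grows with $\eta$, and so does the gap.

*Remark.* The set $S_a$ has a closed graph in $(a,x,u)$, where the controls form a Polish space for convergence in measure. So $\underline V$ is lower semi-continuous in $(a,x)$, and the superlevel sets of $\overline V$ are analytic. This gives all the measurability needed below.

**Theorem 1 (Gap estimate).** *In each of the three cases, for all $x\in\Omega$ and $\eta,T>0$,*

$$\int_A\Gamma_a(x;\eta,T)\,\nu(da)\le C\big(\gamma^T+\eta\,e^{KT}\big). \tag{3}$$

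## 4. Convergence of RL algorithms

### 4.1. Weak consistency

We describe an algorithm by the list of all the values it has computed.

**Definition 2.** Let $0<\varepsilon<1$ and $M_0=(M+1)/(1-\gamma)$. An **$\varepsilon$-consistent run** on an open set $D$ is a sequence of *records* $(\xi_i,v_i)\in\mathbb R^d\times\mathbb R$, $i\ge1$, with $\operatorname{dist}(\xi_i,D)\le\varepsilon$. Each record is of one of three kinds.

- *Initial:* $|v_i|\le M_0$.
- *Terminal:* $\operatorname{dist}(\xi_i,\partial D)\le\varepsilon$ and $|v_i-R(\xi_i)|\le\varepsilon$.
- *Back-up:*
$$v_i=\max_{u\in U}\Big[\tau\tilde r+\gamma^\tau\sum_{j<i}p_jv_j\Big]. \tag{4}$$

In (4), the triple $(\tau,\tilde r,p)$ depends on $(i,u)$ and takes finitely many values for each $i$. The vector $p$ is a probability on the earlier records with $|\xi_j-\xi_i|\le\varepsilon$, and

$$\begin{gathered}0<\tau\le\varepsilon^2,\qquad|\tilde r-r(\xi_i,u)|\le\varepsilon,\\ \Big|\sum_jp_j(\xi_j-\xi_i)-\tau f(\xi_i,u)\Big|\le\varepsilon\tau,\qquad\sum_jp_j|\xi_j-\xi_i|^2\le\varepsilon^2\tau.\end{gathered} \tag{5}$$

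The **residual weight** $w_i$ is $1$ for an initial record, $0$ for a terminal record, and $\max_u\gamma^\tau\sum_jp_jw_j$ for a back-up.

Since $1-\gamma^\tau\ge(1-\gamma)\tau$, all values satisfy $|v_i|\le M_0$. The residual weight measures the remaining influence of the initialization, and the learner can compute it.

*Remark.* The definition involves no fixed mesh, no order of updates and no regularity of the values. The weights $p_j$ may be empirical frequencies and may refer to outdated values. A finite control set is included by letting nearby controls share a triple.

### 4.2. A general error bound

**Theorem 2 (Error bound for RL algorithms).** *In each of the three cases there is a function $\mathcal E_a(x,\varepsilon)\ge0$, independent of the algorithm, with*

$$\int_A\mathcal E_a(x,\varepsilon)\,\nu(da)\le C\varepsilon^\beta\qquad\text{for all }x\in\Omega, \tag{6}$$

*and with the following property. For every $a\in A$, every $x\in O_a$, every $\varepsilon$-consistent run on $O_a$ and every record with $|\xi_i-x|\le\varepsilon$,*

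$$|v_i-V_a(x)|\le\mathcal E_a(x,\varepsilon)+Cw_i. \tag{7}$$

In Case I this is the bound $C(\varepsilon^\beta+w_i)$, uniformly on compact subsets of the given domain. In the other cases the rate also holds for almost every fixed domain, up to a logarithm.

**Corollary 1.** *In Cases II and III, let $\mu$ be any probability distribution of initial states. For almost every $a$ there is $H_a\in L^1(\mu)$ such that, in the situation of (7) and for all $\varepsilon\le1/2$,*

$$|v_i-V_a(x)|\le H_a(x)\,\varepsilon^\beta\ln^2(1/\varepsilon)+Cw_i.$$

**Proof:** By (6), $\sum_{m\ge1}m^{-2}2^{m\beta}\mathcal E_a(x,2^{-m})$ is integrable for $\nu\otimes\mu$. Let $H_a(x)$ be a large multiple of this sum. If $2^{-m-1}<\varepsilon\le2^{-m}$, the run is also $2^{-m}$-consistent, and we apply (7) with that accuracy. □

*Outline of the proof of Theorem 2.* We choose

$$T=\frac{\ln(1/\varepsilon)}{\lambda+L+K},\qquad\eta=\big(1+(M+2)L_g\big)\,\varepsilon e^{LT}. \tag{8}$$

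The replayed history stays within $\eta$ of a true trajectory until a time close to $T$. If it stops at the boundary before then, it does so at a possible exit time of that trajectory. Hence $v_i$, like $V_a(x)$, lies between $\underline V_a(x)$ and $\overline V_a(x)$ up to small errors, and Theorem 1 applies.

### 4.3. The learned control

Accurate values do not by themselves give a good control, since a path planned along an obstacle may hit it. We therefore give the learner a margin, with $\eta$ as in (8).

A **cautious run** for $O_a$ is an $\varepsilon$-consistent run on $\{g_a<\eta\}$ with one change. At each back-up with $g_a(\xi_i)\ge-\eta$, the value $v_i$ is the minimum of the right side of (4) and a number $\tilde R_i$ satisfying $|\tilde R_i-R(\xi_i)|\le\varepsilon$. Such a run uses $g_a$, and data from slightly beyond the boundary.

A record $i$ defines a random open-loop control $\hat u$. At a back-up, take a control that attains the maximum in (4), hold it for the time $\tau$, draw the next record from $p$, and repeat. After an initial or terminal record, use any fixed control.

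**Theorem 3 (Near-optimal control).** *The function $\mathcal E$ in Theorem 2 can be chosen so that, for every cautious run, every $x\in O_a$ and every record with $|\xi_i-x|\le\varepsilon$,*

$$V_a(x)-\mathbb E\,J_a(x;\hat u)\le\mathcal E_a(x,\varepsilon)+Cw_i.$$

### 4.4. Optimality of the rate

For a mesh $\delta$ and a model error $\zeta$, Section 5 gives $\varepsilon=C(\sqrt\delta+\zeta)$. In Case II neither of the resulting powers can be improved.

**Theorem 4 (Optimality).** *Let $\lambda,L>0$ and $\beta=\lambda/(\lambda+L)$. There is a two-dimensional problem of Case II such that, for every $a\in A$ and all small $\zeta$ and $\delta$:*

*(a) adding a suitable constant vector of length $\zeta$ to $f$ lowers $V_a(0)$ by at least $c\,\zeta^\beta$;*

*(b) the FE scheme with exact data, on a regular triangulation with mesh of order $\delta$ and time step $\delta$, satisfies $V^\delta(0)\le V_a(0)-c\,\delta^{\beta/2}$.*

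By (a), no method that knows $f$ only within $\zeta$ can guarantee an error $o(\zeta^\beta)$.

## 5. Designing algorithms with a guaranteed rate

In Sections 5.1 and 5.2, the nodes lie within $C\delta$ of $O_a$, the boundary nodes lie within $C\delta$ of $\partial O_a$, and transitions have length at most $C\delta$. Constants may now also depend on those of the scheme. A *sweep* is a period in which every interior node (or, for Q-values, every node-control pair) is updated at least once. We assume that the accuracies $\varepsilon$ below are less than $1$.

### 5.1. Model-based algorithms and weak contraction

The FE scheme uses a time step $k_1\delta\le\tau\le k_2\delta$ and takes for $p$ the barycentric coordinates of $\xi+\tau f(\xi,u)$. Its mean displacement is $\tau f$ and its second moment is at most $C\delta\tau$. The FD scheme has the same properties when $|f|$ is bounded below.

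Suppose that the back-ups use estimates of $f$, $r$ and $R$ with error at most $\zeta$, including the error made by replacing $U$ with a finite subset. The estimates may change at every update. Then (5) holds with $\varepsilon=C(\sqrt\delta+\zeta)$. Once the boundary nodes have been updated, $m$ sweeps give $w_i\le\gamma^{mk_1\delta}$. So Theorem 2 applies directly.

It also gives a rate for every algorithm that satisfies the hypotheses of Munos with respect to these schemes.

**Corollary 2.** *Let $V^\delta$ solve one of these schemes on $O_a$ with exact data, let $\zeta$ be the error due to the finite control set, and let $\varepsilon=C(\sqrt\delta+\zeta)$. Consider an algorithm satisfying (1), with $k\delta\le1$, whose boundary updates are within $k_R\delta$ of $R$. Let $E_0$ be the value of $\|V^\delta_n-V^\delta\|_\infty$ at a time when all boundary nodes have been updated. After $m$ further sweeps, for $x\in O_a$ and $|\xi-x|\le\varepsilon$,*

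$$|V_n^\delta(\xi)-V_a(x)|\le\mathcal E_a(x,\varepsilon)+\max\{e(\delta)/k,\;k_R\delta\}+(1-k\delta)^mE_0.$$

**Proof:** Value iteration is an $\varepsilon$-consistent run that converges to $V^\delta$ with $w_i\to0$. Hence $|V^\delta(\xi)-V_a(x)|\le\mathcal E_a(x,\varepsilon)$. Let $b=\max\{e(\delta)/k,k_R\delta\}$. If $\|V_n^\delta-V^\delta\|_\infty\le b+z$ with $z\ge0$, then by (1) an updated node has error at most $b+(1-k\delta)z$. Induction on the sweeps concludes. □

### 5.2. A model-free algorithm

Let $U$ be finite. Let the boundary nodes hold fixed values $v(\xi)$ within $\zeta$ of $R$, and put $v(\xi)=\max_uQ(\xi,u)$ elsewhere, with $|Q|\le M_0$ initially.

At each step the learner chooses a pair $(\xi,u)$ from its past experience. It observes a node $\xi'$ and a reinforcement $\hat r$ with $|\hat r|\le M$. We assume only that the conditional means of $(\xi'-\xi)/\delta$ and $\hat r$ are within $\zeta$ of $f(\xi,u)$ and $r(\xi,u)$. The $k$-th update of a pair is

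$$Q(\xi,u)\leftarrow(1-\alpha_k)Q(\xi,u)+\alpha_k\big[\delta\hat r+\gamma^\delta v(\xi')\big],\qquad\alpha_k=\max(1/k,\alpha),$$

where $1/\alpha$ is an integer. The *burn-in* ends when every pair has had $1/\alpha$ updates.

**Corollary 3.** *Let $n\ge2$ be at least the number of pairs, let $0<p_0<1$, and put*

$$\varepsilon=C\Big(\sqrt\delta+\zeta+\sqrt{\alpha\ln(n/p_0)}\Big).$$

*With probability at least $1-p_0$, the following holds throughout the first $n$ steps. After $m$ sweeps following the burn-in, for $x\in O_a$ and $|\xi-x|\le\varepsilon$,*

$$|v(\xi)-V_a(x)|\le\mathcal E_a(x,\varepsilon)+C\big(1-\alpha(1-\gamma^\delta)\big)^m.$$

**Proof:** Let each update create the record $(\xi,v(\xi))$. Regard all interior records up to the end of the burn-in as initial. After $k\ge1/\alpha$ updates of a pair,

$$Q(\xi,u)=\delta\sum_{l\le k}c_{kl}\,\hat r_l+\gamma^\delta\sum_{l\le k}c_{kl}\,v_{j_l},$$

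where $j_l$ is the record read at its $l$-th update. The weights $c_{kl}$ are deterministic, sum to $1$ and lie in $[0,\alpha]$, so $\sum_lc_{kl}^2\le\alpha$. The later records thus have the form (4).

The centred observations are bounded martingale differences, which we set to zero for updates that never occur. Azuma's inequality, with a union bound over at most $n^2$ choices of a pair and of $k$, gives (5).

The quantity $\gamma^\delta\sum_lc_{kl}w_{j_l}$ obeys the same update rule as $Q$, with $\hat r=0$. Suppose all these quantities and all current residual weights are at most $\omega$. Then an updated one is at most $(1-\alpha+\alpha\gamma^\delta)\omega$, and after one sweep this bound holds for all of them. Theorem 2 concludes. □

Only $\alpha\ln n$ has to be small here. The step size need not be small compared with any power of $\delta$.

### 5.3. Variable resolution

Divide a run into finite stages $m=0,1,2,\dots$, where stage $0$ consists of initial records. Suppose that each stage $m\ge1$ consists of terminal records and back-ups of accuracy $\varepsilon_m$, with $\varepsilon_m\downarrow0$. Suppose also that its back-ups have time steps at least $h_m$ and read only stages $m-1$ and $m$. The meshes need not be uniform or nested.

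**Corollary 4.** *For a record $i$ of stage $m$, for $1\le l\le m$ and for $x\in O_a$ with $|\xi_i-x|\le\varepsilon_l$,*

$$|v_i-V_a(x)|\le\mathcal E_a(x,\varepsilon_l)+C\gamma^{h_{l+1}+\dots+h_m}.$$

**Proof:** Discard the stages before $l$ and regard stage $l$ as initial. The resulting run is $\varepsilon_l$-consistent, and induction on the records gives $w_i\le\gamma^{h_{l+1}+\dots+h_m}$. □

So a single run converges as soon as $\sum h_m=\infty$. The convergence is uniform on compact sets in Case I. In the other cases it holds for almost every $(a,x)$, by Corollary 1 applied to the same truncated run. The condition cannot be omitted: if $f=r=0$, the initial values are $1$ and stage $m$ makes one back-up of step $h_m$ at each node, the values tend to $\gamma^{\sum h_m}$.

## 6. Conclusion and future work

Weak consistency gives finite-time error bounds for model-based, model-free and variable resolution algorithms. Under the hypotheses of Munos (2000) the bounds hold on the given domain. With no hypothesis at the boundary they hold on almost every nearby domain, and the exponent is optimal for problems that end in success or failure.

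We do not claim that the exponents of Cases I and III are optimal. Our results also do not decide whether a prescribed domain, such as the rectangle of the "Car on the Hill", is exceptional. It would be useful to replace the open-loop control of Theorem 3 by a feed-back, and to treat stochastic dynamics.

## Appendix A: Proof of Theorem 1

We fix $x$ and omit it from $\overline V_a$, $\underline V_a$ and $\Gamma_a$. Since the gap is bounded, we may assume that $\gamma^T$ and $\eta e^{KT}$ are smaller than any given constant.

### A.1. Case II

Let $a\in A$ and $a'=a+3\eta$, with $4\eta\le c_0/2$. Take a control $u$ and times $t\in S_a(x,u)$, $t'\in S_{a'}(x,u)$. We claim that $P(t)\le P(t')$.

If $t'<t$, the point $z=x_{t'}$ satisfies $g_a(z)\le\eta$ and $g_a(z)+3\eta\psi(z)\ge-\eta$. Hence $|g(z)|\le c_0$ and $\psi(z)\ge-2/3$, which forces $R(z)=R_+$. As $r\le\lambda R_+$ and $R\le R_+$,

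$$P(t)-P(t')\le(\gamma^{t'}-\gamma^t)R_++\gamma^tR_+-\gamma^{t'}R_+=0.$$

If $t<t'$, the point $z=x_t$ satisfies $g_a(z)\ge-\eta$ and $g_a(z)+3\eta\psi(z)\le\eta$. This forces $R(z)=R_-$, and the lower bounds on $r$ and $R$ give $P(t')\ge P(t)$.

Thus $\overline V_a\le\underline V_{a+3\eta}$. Since $\underline V$ is bounded,

$$\int_A\Gamma_a\,da\le\int_A\big(\underline V_{a+3\eta}-\underline V_a\big)\,da\le C\eta.\qquad\square$$

### A.2. Case III

Here no single direction of perturbation helps every trajectory. We show that one of finitely many directions always does. Put

$$\kappa=\gamma^T,\qquad\rho=\kappa^2e^{-LT}.$$

Choose points $y_1,\dots,y_n\in B$, with $n\le C\rho^{-d}$, such that every point of $B$ is within $\rho$ of one of them. Define $b_0,\dots,b_n\in\mathbb R^{d+2}$ by

$$b_0\cdot\Phi=-1,\qquad b_j\cdot\Phi(z)=4\rho^2-|\pi z-y_j|^2\quad(j\ge1).$$

Then $1\le|b_j|\le C$. Put $s_j=\eta/\rho^2$ for $j\ge1$, and $s_0=3\eta+C_1\kappa$ with $C_1$ large enough.

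**Lemma 1.** *Let $a\in A$, $g_a(x)\le\eta$ and $t\in S_a(x,u)$. There is an index $j$ such that*

$$\underline V_{a+sb_j}\ge P(t)-C_2\kappa\qquad\text{for all }s\ge s_j.$$

**Proof:** On $[0,t]$ the trajectory satisfies $g_a\le\eta<c_0/2$, so it stays in $B$. There are three situations.

*1. No exit: $t=T$.* For $s\ge s_0$ we have $g_{a+sb_0}\le-2\eta$ along the trajectory. The only possible exit time is then $T$, and $j=0$ works.

*2. No profitable loop: $t<T$, and $P(t')\ge P(t)-\kappa$ for every $t'\le t$ with $|x_{t'}-x_t|\le4\rho$.* Choose $j\ge1$ with $|x_t-y_j|\le\rho$, and let $a'=a+sb_j$ with $s\ge s_j$. Then

$$g_{a'}(x_t)\ge-\eta+3s\rho^2\ge2\eta.$$

So every $t'\in S_{a'}(x,u)$ satisfies $t'\le t<T$, and therefore $g_{a'}(x_{t'})\ge-\eta$. If $|x_{t'}-y_j|\ge3\rho$, we would have $g_{a'}(x_{t'})\le\eta-5s\rho^2\le-4\eta$. Hence $|x_{t'}-x_t|\le4\rho$, and $P(t')\ge P(t)-\kappa$.

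*3. A profitable loop: $t<T$, and some $t'<t$ has $|x_{t'}-x_t|\le4\rho$ and $P(t)-P(t')>\kappa$.* By (2), the duration $D=t-t'$ is at least $c\kappa$. Let $u'$ agree with $u$ up to time $t$ and then repeat $u|_{[t',t)}$ forever. Let $\hat x$ be the path obtained by repeating the trajectory in the same way. It solves the dynamics for $u'$, except for jumps of length at most $4\rho$ at the times $t+lD$, $l\ge0$. By Gronwall's lemma, the true trajectory $x'$ of $u'$ satisfies

$$\sup_{[0,T]}|x'-\hat x|\le\frac{4\rho\,e^{LT}}{1-e^{-LD}}\le C\kappa.$$

Thus $g_a(x')\le\eta+C_1\kappa$ on $[0,T]$, and $S_{a+sb_0}(x,u')=\{T\}$ for $s\ge s_0$.

Let $I=\int_{t'}^t\gamma^\sigma r(x_\sigma,u(\sigma))\,d\sigma$. For small $\kappa$ we have $|R(x_t)-R(x_{t'})|\le\kappa$. The inequality $P(t)-P(t')>\kappa$ then gives

$$I\ge\gamma^{t'}(1-\gamma^D)R(x_t).$$

So the current reinforcement collected along $\hat x$ after time $t$ is

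$$\frac{\gamma^D}{1-\gamma^D}\,I\ge\gamma^tR(x_t),$$

and its total over $[0,\infty)$ is at least $P(t)$. Truncating at $T$ and replacing $\hat x$ by $x'$ costs at most $C\kappa$. Hence the payoff of $u'$ at time $T$ is at least $P(t)-C_2\kappa$, and $j=0$ works. □

For $\ell\in\mathbb R$, define

$$A_{\ell,j}=\{a\in A:\ \underline V_a\le\ell,\ \text{ and }\underline V_{a+sb_j}>\ell\text{ for all }s\ge s_j\}.$$

This set is Borel because $\underline V$ is lower semi-continuous. Two of its points cannot differ by $sb_j$ with $s\ge s_j$. So every line parallel to $b_j$ meets it in a set of length at most $Cs_j$, and Fubini's theorem gives $\nu(A_{\ell,j})\le Cs_j$.

Suppose that $\underline V_a\le\ell<\overline V_a-C_2\kappa$. Then $g_a(x)\le\eta$, since otherwise $S_a=\{0\}$ and the gap is zero. By Lemma 1, $a$ belongs to some $A_{\ell,j}$. Integrating over $\ell$ in the bounded range of the payoffs,

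$$\int_A(\Gamma_a-C_2\kappa)^+\,\nu(da)\le C\sum_{j=0}^ns_j\le C\big(\kappa+\eta\rho^{-d-2}\big).$$

Since $\rho^{-d-2}=e^{KT}$, this proves (3). □

### A.3. Case I

We correct a trajectory by pushing it inwards, an idea that goes back to Soner (1986).

Fix $c_1>0$ such that $g$ is $C^2$ on $\{|g|\le2c_1\}$ and $|m_\pm|\ge c_1$ on the collar $\mathcal N=\{|g|\le c_1\}$. The signs of $m_\pm$ are constant along any path in $\mathcal N$. Let $C_3$ be a Lipschitz constant of $\nabla g\cdot f(\cdot,u)$ on $\{|g|\le2c_1\}$, uniform in $u$. Choose $K>L+1$ so that $b=2M/(K-L)$ satisfies $b\le c_1/2$ and $C_3b\le c_1/4$. Put

$$c_2=\min\Big\{\frac{c_1}{4K},\ \operatorname{dist}(\Omega,\partial O)\Big\},\qquad\theta_s=\frac{3\eta}{c_2}\,e^{Ks}.$$

We may assume that $\theta_T$ is small. In particular $\theta_T\le1$, $\eta<c_2$ and $K\eta\le c_1/4$.

*The correction.* Let $t\in S_0(x,u)$, so that $g(x_s)\le\eta$ on $[0,t]$. Choose a measurable control $u^-$ that attains $m_-(x_s)$ whenever $x_s\in\mathcal N$. Let

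$$\dot z_s=(1-\theta_s)f(z_s,u(s))+\theta_sf(z_s,u^-(s)),\qquad z_0=x.$$

Gronwall's lemma gives $|z_s-x_s|\le b\theta_s$. Define $\varphi$ by

$$\theta_s\varphi_s=g(z_s)-(1-\theta_s)g(x_s).$$

Then $|\varphi_s-g(x_s)|\le b$ and $\varphi_0\le-c_2$.

Let $t_0$ be the first time in $[0,t]$ at which $x_s\in\mathcal N$ and $m_-(x_s)\ge c_1$, with $t_0=t$ if there is none. If $s<t_0$ and $\varphi_s>-c_2$, then $x_s\in\mathcal N$ and $m_-(x_s)\le-c_1$. For almost every such $s$,

$$\frac d{ds}(\theta_s\varphi_s)\le\theta_s\big(C_3b-c_1+Kg(x_s)\big)\le-\frac{c_1}2\,\theta_s,$$

so $\dot\varphi_s\le-c_1/2+Kc_2<0$. Therefore $\varphi\le-c_2$ on $[0,t_0]$, and there $g(z_s)\le\eta-c_2\theta_s\le-2\eta$.

On $[t_0,t]$ the trajectory stays in $\mathcal N$ and $g(x_s)$ increases at rate at least $c_1$. Hence $g(z_s)\le\eta-c_1(t-s)+b\theta_T$ on that interval. Altogether, $g(z_s)\le-2\eta$ on $[0,t_1]$ for some $t_1\in[0,t]$ with $t-t_1\le C\theta_T$.

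We now use the Filippov–Ważewski theorem (see Aubin & Cellina, 1984): on a bounded interval, every trajectory of the convexification of a Lipschitz control system is a uniform limit of ordinary trajectories with the same initial state. We apply it to the state together with its accumulated reinforcement. It gives a control $u'$, with trajectory $x'$ and payoff $P'$, such that

$$g(x')<-\eta\ \text{ on }[0,t_1],\qquad|x'_{t_1}-x_t|+|P'(t_1)-P(t)|\le C\theta_T.$$

*The exit.* If $t=T$, then $S_0(x,u')\subset[t_1,t_1+C\theta_T]$ however $u'$ is continued.

If $t<T$, then $|g(x_t)|\le\eta$, and we claim that $m_+(x_t)\ge c_1$. Otherwise $m_+(x_t)\le-c_1$. Going backwards in time, $g(x_s)$ would then increase while remaining at most $\eta$. This would give $g(x)\ge-\eta$, which contradicts $g(x)\le-c_2$.

After time $t_1$, let $u'$ be a constant control that attains $m_+(x_t)$. In a neighbourhood of $x_t$ of fixed size, $g(x')$ increases at rate at least $c_1/2$, so it exceeds $\eta$ within a time $C\theta_T$. Again $S_0(x,u')\subset[t_1,t_1+C\theta_T]$.

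In both situations, (2) gives $\underline V_0\ge P(t)-C\theta_T$. Thus $\Gamma_0\le C\eta e^{KT}$. □

## Appendix B: Proof of Theorem 2

### B.1. The replay chain

Fix a record $i$ and a state $x$ with $|\xi_i-x|\le\varepsilon$. Set $I_0=i$ and $t_0=Y_0=0$. While $I_k$ is a back-up, choose $u_k$ as a function of the past, and let $(\tau_k,\tilde r_k,p)$ be the triple of $(I_k,u_k)$. Draw $I_{k+1}$ from $p$, and set

$$t_{k+1}=t_k+\tau_k,\qquad Y_{k+1}=Y_k+\gamma^{t_k}\tau_k\tilde r_k.$$

The indices decrease, so the chain stops at a step $N<i$, on an initial or terminal record. All processes are stopped at $N$. Put

$$X_k=\xi_{I_k},\qquad G_k=Y_k+\gamma^{t_k}v_{I_k},\qquad W=\gamma^{t_N}\mathbf 1_{\{I_N\text{ is initial}\}}.$$

Both $G_k$ and $\gamma^{t_k}w_{I_k}$ are supermartingales. Hence

$$\mathbb EG_N\le v_i,\qquad\mathbb EW\le w_i. \tag{9}$$

We couple the chain with a true trajectory started at $x$. Let

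$$y_t=\int_0^t\gamma^sr(x_s,u(s))\,ds,\qquad Z_k=(X_k-x_{t_k},\,Y_k-y_{t_k}),\qquad F(t,z,u)=\big(f(z,u),\gamma^tr(z,u)\big).$$

We use two couplings.

- *Greedy:* $u_k$ attains the maximum in (4). The true control equals $u_k$ on $[t_k,t_{k+1})$ and is fixed after $t_N$. Here $\mathbb EG_N=v_i$.
- *Tracking:* the true control $u(\cdot)$ is given, and $u_k$ minimizes $Z_k\cdot F(t_k,X_k,\cdot)$.

In both couplings,

$$Z_k\cdot F(t_k,X_k,u_k)\le Z_k\cdot F(t_k,X_k,u(s))\qquad\text{for }s\in[t_k,t_{k+1}). \tag{10}$$

**Lemma 2.** *In both couplings, the variable $\Lambda=\max\{1,\ \max_ke^{-Lt_k}|Z_k|/\varepsilon\}$ satisfies $\mathbb P(\Lambda>s)\le C_qs^{-q}$ for all $q\ge2$ and $s\ge1$.*

**Proof:** Let $\Delta=Z_{k+1}-Z_k$, and let $\mathbb E_k$ denote expectation given the past. By Definition 2, $|\Delta|\le C\varepsilon$, $\mathbb E_k|\Delta|^2\le C\varepsilon^2\tau_k$, and

$$\mathbb E_k\Delta=\int_{t_k}^{t_{k+1}}\big[F(t_k,X_k,u_k)-F(t_k,x_{t_k},u(s))\big]ds+O(\varepsilon\tau_k).$$

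With (10) and the Lipschitz bounds, this gives

$$Z_k\cdot\mathbb E_k\Delta\le\tau_k\big[(L+C\gamma^{t_k})|Z_k|^2+C\varepsilon|Z_k|\big].$$

Let $\phi(z)=(\varepsilon^2+|z|^2)^{q/2}$ and $\hat Z_k=e^{-Lt_k}Z_k$. Put $z=e^{-Lt_{k+1}}Z_k$, which is known at step $k$, so that $\hat Z_{k+1}=z+e^{-Lt_{k+1}}\Delta$. Within distance $C\varepsilon$ of $z$, the Hessian of $\phi$ is bounded by $C_q(\varepsilon^2+|z|^2)^{q/2-1}$. With $\lambda_0=\min(\lambda,L)$, Taylor's formula yields

$$\mathbb E_k\phi(\hat Z_{k+1})\le\phi(z)+L\tau_k\,z\cdot\nabla\phi(z)+C_qe^{-\lambda_0t_k}\tau_k\,\phi(z).$$

By convexity, the first two terms add up to at most $\phi(e^{L\tau_k}z)=\phi(\hat Z_k)$. Hence

$$\mathbb E_k\phi(\hat Z_{k+1})\le\big(1+C_qe^{-\lambda_0t_k}\tau_k\big)\,\phi(\hat Z_k).$$

The product of these factors is bounded by a constant, since $\sum_ke^{-\lambda_0t_k}\tau_k\le C$. Dividing $\phi(\hat Z_k)$ by the product of the first $k$ factors gives a non-negative supermartingale that starts below $C_q\varepsilon^q$. The maximal inequality concludes. □

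### B.2. The learned values lie between the upper and lower values

Let $T$ and $\eta$ be given by (8), and define the random horizon $T'=T-L^{-1}\ln\Lambda$. Lemma 2, with $q>\lambda/L$, gives

$$\mathbb E\gamma^{T'}=\gamma^T\,\mathbb E\Lambda^{\lambda/L}\le C\gamma^T. \tag{11}$$

If $t_k\le T'$, then $|Z_k|\le\varepsilon e^{LT}$. By the choice of $\eta$, for such $k$ and for $|s-t_k|\le\varepsilon^2$,

$$|Z_k|\le\eta,\qquad|g_a(x_s)-g_a(X_k)|+L_g\varepsilon<\eta. \tag{12}$$

**Lemma 3.** *For an $\varepsilon$-consistent run on $O_a$,*

$$\underline V_a(x)-C(\eta+\gamma^T+w_i)\le v_i\le\overline V_a(x)+C(\eta+\gamma^T+w_i).$$

**Proof:** We show that in either coupling, on every path, some $t\in S_a(x,u)$ satisfies

$$|G_N-P(t)|\le C(\eta+\gamma^{T'}+W). \tag{13}$$

If $T'<0$, any $t\in S_a(x,u)$ works, since the left side is bounded. Otherwise let $s^*=\min(t_N,T')$. All records satisfy $g_a\le L_g\varepsilon$, so (12) gives $g_a(x_s)\le\eta$ on $[0,s^*]$.

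Suppose that $t_N\le T'$ and that $I_N$ is terminal. Then $g_a(X_N)\ge-L_g\varepsilon$, so $g_a(x_{t_N})\ge-\eta$ and $t_N\in S_a(x,u)$. Moreover $|G_N-P(t_N)|\le C\eta$ by (12).

In all other situations $\gamma^{s^*}\le\gamma^{T'}+W$. Let $t$ be the first time in $[s^*,T]$ at which $g_a(x_t)\ge-\eta$, or $T$ if there is none. Then $t\in S_a(x,u)$. Let $k$ be the last index with $t_k\le s^*$. We have

$$|G_N-Y_k|+|P(t)-y_{t_k}|\le C\gamma^{s^*},\qquad|Y_k-y_{t_k}|\le\eta.$$

This proves (13).

Now take expectations, using (9) and (11). In the greedy coupling, $v_i=\mathbb EG_N$ and $P(t)\le\overline V_a(x)$, which gives the upper bound. In the tracking coupling,

$$v_i\ge\mathbb EG_N\ge\min_{t\in S_a(x,u)}P(t)-C(\eta+\gamma^T+w_i).$$

The supremum over $u$ gives the lower bound. □

### B.3. End of the proof

Let $x\in O_a$. For every control, $\min(t^*,T)\in S_a(x,u)$. So (2) gives

$$\underline V_a(x)-C\gamma^T\le V_a(x)\le\overline V_a(x)+C\gamma^T. \tag{14}$$

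With $C$ large enough, define

$$\mathcal E_a(x,\varepsilon)=\Gamma_a(x;2\eta,T)+C(\eta+\gamma^T).$$

Lemma 3 and (14) give (7), since the gap grows with the tolerance. By (8), $\gamma^T=\varepsilon^\beta$ and $\eta e^{KT}=C\varepsilon^\beta$. So Theorem 1 gives (6). □

## Appendix C: Proof of Theorem 3

Lemma 2, (11) and (12) do not involve the values $v_j$, so they hold for a cautious run. We bound $v_i$ from below and from above.

*Lower bound.* Use the tracking coupling, and also stop at the first back-up $j$ whose value equals $\tilde R_j$. Before that step (4) holds, so (9) remains true. All records satisfy $g_a\le\eta+L_g\varepsilon$. A non-initial stopping record satisfies $g_a\ge-\eta$, and its value is within $\varepsilon$ of $R$. By (12), the proof of (13) therefore applies with tolerance $2\eta$. Together with (14), this gives

$$v_i\ge V_a(x)-\Gamma_a(x;2\eta,T)-C(\eta+\gamma^T+w_i). \tag{15}$$

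*Upper bound.* Use the greedy coupling, without the additional stopping. Its true control is $\hat u$. Since each back-up value is at most the right side of (4), $G_k$ is a submartingale. Let $\sigma$ be the first $k$ with $k=N$ or $t^*<t_k$. This is a stopping time, and $t^*\ge t_\sigma-\varepsilon^2$. We claim that

$$G_\sigma\le J_a(x;\hat u)+C(\eta+\gamma^{T'}+W). \tag{16}$$

This is clear if $T'<0$. If $t_\sigma>T'\ge0$, or if $I_\sigma$ is initial, it follows as in the last case of (13), with $s^*=\min(t_\sigma,T')$.

Suppose then that $t_\sigma\le T'$ and that $I_\sigma$ is not initial. If $t^*\ge t_\sigma$, the record $I_\sigma$ is terminal, so $g_a(X_\sigma)\ge\eta-L_g\varepsilon$. By (12), $g_a(x_{t_\sigma})>0$, which contradicts $t^*\ge t_\sigma$. Hence $t_\sigma-\varepsilon^2\le t^*<t_\sigma$.

Since $g_a(x_{t^*})=0$, (12) gives $g_a(X_\sigma)>-\eta$. Whether $I_\sigma$ is terminal or a back-up, its value is then at most $R(X_\sigma)+\varepsilon$. So (16) follows from (12).

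By optional stopping,

$$v_i\le\mathbb EG_\sigma\le\mathbb EJ_a(x;\hat u)+C(\eta+\gamma^T+w_i).$$

Combined with (15), this proves the theorem. □

## Appendix D: Proof of Theorem 4

### D.1. The example

Let the state be $(y,z)$ and $U=\{0,1\}$. On $[-2,2]^2$ put

$$f=(Ly,u),\qquad r=z,\qquad R=-3/\lambda,$$

and extend these functions by composing with the projection onto the square. Take $g=|y|+|z|-1$, $R_-=-3/\lambda$, $R_+=2/\lambda$ and $a_0=1/4$. This is a problem of Case II, with $O_a=\{|y|+|z|<b\}$ and $b=1+a$.

Exiting is equivalent to receiving reinforcement at rate $-3$ forever. From the origin, the rate at time $t$ is thus at most $\min(t,b)$. This bound is attained by raising $z$ to $b$ and staying there, so

$$V_a(0)=\int_0^\infty\gamma^t\min(t,b)\,dt.$$

Let $T\ge3$ and $h>0$, and consider any path from the origin with $0\le\dot z\le1$. If it has exited by time $T$, it loses at least $c\gamma^T$ relative to $V_a(0)$. If it has not exited and $|y(T)|\ge h$, then $z\le b-h$ on $[2,3]$, because $z$ is non-decreasing. It then loses at least $ch$. Therefore

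$$\text{exit by time }T,\ \text{ or }\ |y(T)|\ge h\quad\Longrightarrow\quad\text{loss}\ge c\min(h,\gamma^T). \tag{17}$$

### D.2. Proof of (a)

Add $(\zeta,0)$ to $f$. Until the exit time, $y(t)=\zeta(e^{Lt}-1)/L$ for every control. Choose $T$ with $\zeta e^{LT}=\gamma^T$, so that $\gamma^T=\zeta^\beta$. Then (17) applies with $h=c\,\zeta^\beta$. □

### D.3. Proof of (b)

Take the vertices $(j\delta,l\delta)$ with $j+l$ even, and triangles of horizontal base $2\delta$ and height $\delta$. Let $\tau=\delta$, and let the vertices outside $O_a$ be terminal. The chain of the FE scheme is

$$z_{k+1}=z_k+\delta u_k,\qquad y_{k+1}=(1+L\delta)y_k+\chi_k,$$

where the interpolation errors $\chi_k$ are conditionally centred and $|\chi_k|\le2\delta$. Run it from the origin under an optimal policy. After its exit, continue it by the same formulas with $u_k=0$. Up to errors $O(\delta)$, every path has a non-negative loss and satisfies (17).

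The process $N_k=(1+L\delta)^{-k}y_k$ is a martingale. The squares of the bounds on its increments sum to at most $C\delta$. Azuma's inequality therefore gives $\mathbb EN_k^4\le C\delta^2$ for all $k$.

Fix $t_0\in(0,1/4]$ with $2t_0e^{Lt_0}\le\min\{1/4,1/(2L)\}$, and let $k_0=\lfloor t_0/\delta\rfloor$. For $k\le k_0$ there is no exit, and $L|y_k|\le1/2$. A step with $u_k=1$ then lands within $\delta/2$ of the midpoint of an edge of length $2\delta$. Its error $\chi_k$ has conditional variance at least $3\delta^2/4$. Hence

$$\mathbb EN_{k_0}^2\ge c\,\delta\,\mathbb Ez_{k_0}.$$

If $\mathbb Ez_{k_0}\le t_0/2$, the expected rate on $[t_0,2t_0]$ is at most $t-t_0/2+O(\delta)$. The expected loss is then bounded below by a constant, and we are done.

Otherwise $\mathbb EN_k^2\ge c\delta$ for all $k\ge k_0$. By the Paley–Zygmund inequality, $|N_k|\ge c\sqrt\delta$ with probability at least $c$. Let $T=k\delta$ be within $\delta$ of $\ln(1/\sqrt\delta)/(\lambda+L)$. Then $\gamma^T\ge c\,\delta^{\beta/2}$, and $(1+L\delta)^k\ge c\,e^{LT}$ because $T\delta\to0$. So with probability at least $c$,

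$$|y_k|\ge c\sqrt\delta\,e^{LT}\ge c\,\delta^{\beta/2}.$$

By (17), $V_a(0)-V^\delta(0)\ge c\,\delta^{\beta/2}-C\delta$, which proves (b) for small $\delta$. □
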